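# Filters for trajectories: space and query bounds for $O(\log\log m)$-approximate discrete Fréchet search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known hashing schemes for trajectories with $m$ vertices answer near neighbor queries under the discrete Fréchet distance with an approximation factor linear in $m$. Published methods with polylogarithmic or smaller factors have space bounds that are superpolynomial for long trajectories.

We show that, for $n$ planar trajectories and any fixed $\varepsilon>0$, the factor $O(\log\log m)$ is attainable with space $n^{1+\varepsilon}Q$ and query time $n^{\varepsilon}Q$, where $Q=2^{O(\log^{28}m)}$. A constant factor is attainable with the same query time and space $n^{O(\log m)}Q$. These factors agree, up to constants, with those of Indyk's structure for $\ell_\infty$. Our structures are randomized, and their construction is not efficient: we bound space and query time, but not preprocessing time.

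We also prove a cell-probe lower bound. Let $m=2^{(\log n)^\alpha}$ with $0<\alpha<1$ fixed. A polynomial-space structure that makes polylogarithmically many probes, of at most $\sqrt n$ bits each, has approximation factor $\Omega(\log m/(\log\log m)^2)$.

**KEYWORDS:** Trajectories, Fréchet distance, near neighbor search, data-dependent hashing

## 1 INTRODUCTION

A basic task for a trajectory database is to find a stored trajectory that resembles a query, without examining the whole dataset. The Hausdorff distance measures resemblance by the places visited. The Fréchet distance also respects the order of the visits. This makes it harder to index, because the correspondence between vertices changes from one pair of trajectories to the next.

**LSH for trajectories.** Driemel and Silvestri [9] hash a trajectory by the grid cells it visits. Astefanoaei, Cesaretti, Katsikouli, Goswami and Sarkar [3] use random disks, recording them as a set for the Hausdorff distance and as a sequence for the Fréchet distance. With near-linear space, these schemes have approximation factor $O(m)$.

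The authors of [3] suggest that Fréchet is the harder of their two cases, and the literature supports this view. Planar Hausdorff search reduces to search in $\ell_\infty$ [11], where a doubly logarithmic factor is possible [15]. No comparable bound has been published for Fréchet search. We ask how much the order of the vertices really costs.

**Our contributions.** The answer depends on how many lookups a query may make. For the discrete Fréchet distance in the plane, fixed $\varepsilon>0$ and $Q=2^{O(\log^{28}m)}$, we prove the following:

- The factor $O(\log\log m)$ is possible with expected space $n^{1+\varepsilon}Q$ and expected query time $n^\varepsilon Q$ (Theorem 4.4).
- A constant factor is possible with the same query time and expected space $n^{O(\log m)}Q$ (Theorem 4.4).
- For $m=2^{(\log n)^\alpha}$, with $0<\alpha<1$ fixed, neither guarantee is possible with polylogarithmically many probes of at most $\sqrt n$ bits. In polynomial space, such probes force the factor $\Omega(\log m/(\log\log m)^2)$ (Section 6).

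The overhead $Q$ is $n^{o(1)}$ when $\log m\le(\log n)^{1/29}$, which includes every $m=\log^{O(1)}n$. The upper bounds are not practical algorithms. Building the structures requires solving very large zero-sum games, and we claim no bound on the time this takes.

The structure is a tree of *filters*. A filter consists of a set of stored trajectories and a small circuit that tests the query. If good filters do not exist, duality gives a distribution on close pairs that mixes rapidly, as far as small circuits can tell. A walk through $O(\log\log m)$ close pairs, followed by one far pair, then appears to close into a cycle.

The main step shows that this apparent cycle survives when we cut all its trajectories at corresponding positions and keep a suitable half. A cut lowers the density of the cycle but does not lengthen it. After $O(\log m)$ cuts only single vertices remain. Small circuits can read these, and the triangle inequality gives a contradiction.

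Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 builds the data structure from filters, and Section 5 proves that the filters exist. Section 6 gives the lower bound.

## 2 RELATED WORKS

Indyk [16] obtained the factor $O(\log m+\log\log n)$ with space exponential in $\sqrt m$. He also announced a trade-off with factor $O((\log m+\log\log n)^{j-1})$ and space $n^{2j}$ times an exponential in $m^{1/j}$. The trade-off of [9] gives the factor $O(m/j)$ with overhead $m^{O(j)}$. The factor $1+\varepsilon$ is possible with space exponential in $m$ [10, 12]. When $m$ exceeds every fixed power of $\log n$, the polynomial-space bounds among these all have factor $m^{1-o(1)}$. Huang, Wang and Zhang [14] recently approximated the distance of one pair within a constant factor in time $m^{1+\varepsilon}$. Applied to a dataset, this still requires a linear scan.

For $\ell_\infty^d$, Indyk [15] achieves the factor $O(1+\log_{1+\rho}\log d)$ with space about $dn^{1+\rho}$. This is optimal for deterministic decision trees [1]. Bounded subsets of $\ell_\infty^d$ embed into trajectories with $O(d)$ vertices (see [9]), so this is the natural target for the approximation factor. Cell-probe lower bounds for Fréchet queries with small constant factors appear in [8].

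We borrow several ideas. Filters for near neighbor search appear in [4]. The alternative between a dense ball and a sparse cut, and its use through duality, follow Andoni, Naor, Nikolov, Razenshteyn and Waingarten [2]. Lemma 5.2 is the boosting argument of Trevisan, Tulsiani and Vadhan [20], with tests that may read the predictor, as in multicalibration [13]. Our cycle argument is related to counting in sparse pseudorandom graphs [7] and to the density increments of [17]. The lower bound uses asymmetric communication [18] and expansion [19], with a parity construction in the spirit of [5].

## 3 PROBLEM DESCRIPTION AND BACKGROUND

A trajectory is a sequence $x=(x_1,\dots,x_m)$ of points in the plane. Shorter sequences are padded by repeating the last vertex. For an interval $I$ of indices, $x[I]$ denotes the corresponding subtrajectory. Logarithms are binary, and queries run on a real RAM with the floor function.

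### 3.1 Preliminaries: distance and queries

**Definition 3.1 (Discrete Fréchet distance).** A traversal of $x$ and $y$ is a sequence of index pairs leading from the pair of first indices to the pair of last indices. Each step increases one or both indices by one. Its cost is the largest $\|x_i-y_j\|$ over its pairs $(i,j)$. The distance $F(x,y)$ is the least cost of a traversal.

This distance satisfies the triangle inequality. *Cutting* an interval $I$ at $i\in I$ produces $I^-=[\min I,i]$ and $I^+=[i,\max I]$. For any cuts of $I$ and $J$, concatenating traversals gives
$$F(x[I],y[J])\le\max\{F(x[I^-],y[J^-]),\,F(x[I^+],y[J^+])\}.\tag{1}$$

**Definition 3.2 (Near neighbor structure).** A $(c,r)$-near neighbor structure answers a query $y$ either with a stored trajectory within distance $cr$ of $y$, or with "none". If some stored trajectory is within distance $r$ of $y$, it answers "none" with probability at most $1/3$.

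### 3.2 Reduction to few locations

Scale so that $r=1$, and round all vertices to $\mathbb Z^2$. Distances change by at most $\sqrt2$. Call two rounded trajectories *near* if their distance is at most $3$.

We next apply a deterministic version of the grid hash of [9]. For $a=0,\dots,2m$, take the grid whose lines have coordinates $7a+\frac12$ modulo $7(2m+1)$. For each grid, bucket the trajectories by their sequences of cells, merging consecutive repetitions.

Each of the $2m$ coordinates of a query is within $3$ of a line of at most one grid. So some grid has no such line. In that grid, every near trajectory lies in the query's bucket.

It therefore suffices to treat one bucket, at the cost of a factor $2m+1$ in space. Its cells contain a set $\Sigma$ of $O(m^3)$ lattice points. From now on, the data and the queries lie in $Y=\Sigma^m$, and each vertex is encoded by its index in $\Sigma$.

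Circuits read this encoding and use arbitrary Boolean gates with two inputs. A *wire* is an input bit, a constant or the output of a gate.

### 3.3 Parameters

Fix $0<\varepsilon\le1/2$ and let $\varepsilon\le\rho\le\log m$. By padding, we may assume that $m$ is sufficiently large in terms of $\varepsilon$.

| Symbol | Value | Role |
|---|---|---|
| $L$ | $\lceil\log m\rceil$ | number of halvings |
| $\kappa$ | $2^{-4L^3}$ | fraction of a set kept in one move |
| $\beta$ | $2^{-L^9}$ | mass threshold |
| $\gamma$ | $(\beta/6)^{1/\varepsilon}$ | threshold for dense balls |
| $k$ | $L^{10}$ | norm exponent |
| $\delta$ | $2^{-L^{22}}$ | additive error |
| $R$ | $L^6$ | highest grade |
| $M_h$ | $(2/\delta^2)^{h+1}$ | test size at grade $h$ |
| $M$ | $2M_{R+1}=2^{O(L^{28})}$ | circuit size of a filter |

Table 1: Table of notations

Set $e_0=2$. Let $e_{i+1}=(1+\varepsilon)e_i$ if $e_i<1/\varepsilon$, and $e_{i+1}=(1+\rho)e_i$ otherwise. Let $s$ be the first index with $e_s\ge k$, and put $D=84s$. Then
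$$e_s\le2L^{11},\qquad D=O_\varepsilon\Big(1+\frac{\log\log m}{\log(1+\rho)}\Big).$$

## 4 FILTERS FOR NEAR NEIGHBORS

Let $X\subseteq Y$ be nonempty, and write $u(A)=|A|/|X|$ for $A\subseteq X$. A *dense ball* is a set $\{x'\in X:F(x,x')\le D\}$, with $x\in X$, that has at least $\gamma|X|$ elements.

**Definition 4.1 (Filter family).** A filter is a pair $(A,B)$, where $A\subseteq X$ satisfies $0<u(A)\le1/2$, and $B\subseteq Y$ is computed by a circuit with at most $M$ gates. A filter family is a distribution on filters such that every near pair $(x,y)\in X\times Y$ satisfies
$$\mathbb E\big[u(A)^{-\varepsilon}1_A(x)1_B(y)\big]\ge\Pr[y\in B]+z(x),\tag{2}$$
where $z(x)=\mathbb E[u(A)^\rho1_A(x)]+\delta$.

**Theorem 4.2.** *If $X$ has no dense ball, then it has a filter family.*

We prove this in Section 5. First we show how to use it.

### 4.1 The filter tree

A node receives a set of trajectories. While its current set has a dense ball, the node stores the center of that ball and removes the ball. At most $1+\gamma^{-1}\ln n$ centers are stored.

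If a nonempty set $X$ remains, take a filter family for $X$. Run a Poisson process of rate one on $[0,1/\delta]$, and attach an independent filter to each arrival. An arrival at time $\theta$ with filter $(A,B)$ creates a child, which receives
$$\{x\in A:\theta\le1/z(x)\}.$$
The node stores the circuits in order of arrival. Since $u(A)\le1/2$, there are at most $1+\log n$ levels of nonempty nodes.

**Queries.** At a node, return a center within distance $D+3$ of $y$ if there is one. Otherwise, move to the child of the first arrival with $y\in B$. If there is no such arrival, answer "none".

**Lemma 4.3.** *A tree on $n$ trajectories has at most $n^{1+\rho}$ nonempty nodes per level in expectation. If one of these trajectories is near $y$, the query returns a center with probability at least $n^{-\varepsilon}$.*

*Proof.* Let $X'$ range over the sets received by the children of a node. Then
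$$\mathbb E\sum_{X'}|X'|^{1+\rho}\le\sum_{x\in X}\frac{\mathbb E[|A|^\rho1_A(x)]}{z(x)}\le|X|^{1+\rho}.$$
This proves the first claim by induction on the level.

For the second claim, use induction on $n$, and let $x$ be near $y$. If $x$ was removed with a ball, the center of that ball is within $D+3$ of $y$.

Otherwise put $b=\Pr[y\in B]$ and $z=z(x)$. By (2), $b>0$. Arrivals with $y\in B$ occur at rate $b$, and their filters are independent of their times. So the success probability is at least
$$(1-e^{-b/z})\,\mathbb E\big[1_A(x)|A|^{-\varepsilon}\mid y\in B\big]\ge\frac b{b+z}\cdot\frac{b+z}b\,|X|^{-\varepsilon}\ge n^{-\varepsilon}.\qquad\square$$

### 4.2 Summary of near neighbor results

**Theorem 4.4.** *Fix $0<\varepsilon\le1/2$. Let $m\ge4$, $n\ge2$ and $\varepsilon\le\rho\le\log m$. For any $r>0$ and any $n$ planar trajectories with at most $m$ vertices, there exists a $(c,r)$-near neighbor structure for the discrete Fréchet distance, for queries with at most $m$ vertices, with*
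$$c=O_\varepsilon\Big(1+\frac{\log\log m}{\log(1+\rho)}\Big).$$
*Its expected space is $O_\varepsilon(n^{1+\rho+\varepsilon}Q\log^2n)$ and its expected query time is $O_\varepsilon(n^\varepsilon Q\log^2n)$, where $Q=2^{O(\log^{28}m)}$. No bound on preprocessing time is asserted.*

*Proof.* Build $\lceil2n^\varepsilon\rceil$ independent trees for each bucket of Section 3.2. By Lemma 4.3, the failure probability is at most $e^{-2}$. A node holds $O(\gamma^{-1}\log n)$ centers and, in expectation, at most $1/\delta$ circuits of size $M$. Testing a center takes $O(m^2)$ time. This gives the space and time bounds. Undoing the rounding gives $c\le D+5$. $\square$

The choices $\rho=\varepsilon$ and $\rho=\log m$ give the two bounds in the introduction, after rescaling $\varepsilon$.

**Subtrajectory queries.** We may store all of the at most $nm^2$ contiguous subtrajectories. The additional factors are absorbed by $Q$. The same bounds therefore hold for finding a stored subtrajectory close to the query.

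## 5 EXISTENCE OF FILTER FAMILIES

This section proves Theorem 4.2. Suppose that $X$ has neither a dense ball nor a filter family.

### 5.1 A distribution that defeats all filters

There are finitely many filters and near pairs. By the minimax theorem, there is a distribution $\nu$ on near pairs such that every filter satisfies
$$\nu(A\times B)\le u(A)^\varepsilon\big(\mu'(B)+u(A)^\rho\mu(A)+\delta\big).\tag{3}$$
Here $\mu$ and $\mu'$ are the marginals of $\nu$ on $X$ and $Y$. In this section, expectations refer to $\nu$. Masses, norms and inner products refer to its marginals. Functions on $X$ and $Y$ take values in $[0,1]$.

Taking $B=Y$ in (3) shows that, for every $x\in X$,
$$\mu\{x':F(x,x')\le D\}\le3\gamma^\varepsilon=\beta/2.\tag{4}$$

Let $G=\{x:\mu(x)\ge1/(m|X|)\}$. Then $\mu(G)\ge1-1/m$. The *level sets* of a function $w$ are the sets $\{w>\lambda\}$.

**Lemma 5.1.** *Let $(p,q)$ be either $(2/(1+\varepsilon),2)$ or $(1/\varepsilon,(1+\rho)/\varepsilon)$. Let $f$ be a function on $X$. Let $w$ be a function on $Y$ whose level sets have circuits with at most $M$ gates. Then*
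$$\mathbb E[f(x)w(y)1_G(x)]\le m^2\|f\|_p\|w\|_{q/(q-1)}+3\delta.$$

*Proof.* Take $A\subseteq G$ and a set $B$ with such a circuit. Put $a=m\mu(A)\ge u(A)$, $b=\mu'(B)$ and $v=\nu(A\times B)$. Note that $v\le\min(a,b)$. We claim that
$$v\le2a^{1/p}b^{1-1/q}+\delta.$$
This is immediate if $A$ is empty or $a>1/2$. Otherwise (3) gives $v\le2a^\varepsilon\max(b,a^{1+\rho})+\delta$.

For the first pair $(p,q)$, we get $(v-\delta)_+^2\le2a^\varepsilon\max(a,b)\min(a,b)=2a^{1+\varepsilon}b$, as required. For the second pair, the claim follows directly if $b\ge a^{1+\rho}$. If $b<a^{1+\rho}$, then $v\le b\le a^\varepsilon b^{1-1/q}$.

Now integrate the claim over the level sets of $f1_G$ and $w$. Thresholds below $\delta$ contribute at most $2\delta$. For the others, use Markov's inequality $\mu\{f>\lambda\}^{1/p}\le\|f\|_p/\lambda$ and its analogue for $w$. The resulting coefficient is at most $2m\ln^2(1/\delta)\le m^2$. $\square$

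### 5.2 Walks seen by small circuits

Lemma 5.1 says nothing about complicated functions on $Y$. Whenever a walk visits $Y$, we therefore replace its density by a model with a small circuit.

**Lemma 5.2 (after [13, 20]).** *Let $\Gamma$ be a circuit, let $\Phi$ be a function on $Y$, and let $h\ge0$. By adding at most $M_{h+1}$ gates to $\Gamma$, we can obtain a circuit $\Gamma'$ and a function $w$ with the following properties. The level sets of $w$ are wires of $\Gamma'$. Moreover, $|\langle w-\Phi,1_B\rangle|\le\delta$ for every $B$ computable by adding at most $M_h$ gates to $\Gamma'$.*

*Proof.* Start with $w=0$. While a violating set $B$ exists, add its gates to the circuit. Replace $w$ by $w\pm\delta1_B$, with the sign that opposes the violation, and truncate to $[0,1]$. Updating the level sets takes at most $2/\delta\le M_h$ further gates. Each round lowers $\|w-\Phi\|_2^2$ by at least $\delta^2$, so there are at most $\delta^{-2}$ rounds. $\square$

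For $0\le h\le R$, call $w$ a *model of $\Phi$ of grade $h$* if there is a circuit $\Gamma$ such that:

1. $\Gamma$ has at most $M_{h+1}+\dots+M_{R+1}$ gates;
2. the level sets of $w$ are wires of $\Gamma$;
3. $\langle w-\Phi,1_B\rangle\le\delta$ for every $B$ computable by adding at most $M_h$ gates to $\Gamma$.

By integration, the last inequality also holds with $1_B$ replaced by any function whose level sets are such sets $B$.

An *event* is a set $E$ of near pairs $(x,y)$ with $x\in G$. Define
$$P_Ef(y)=\mathbb E[f(x)1_E\mid y],\qquad P_E^*w(x)=\mathbb E[w(y)1_E\mid x].$$
Both are taken to be zero at points of mass zero.

**Definition 5.3 (Hops and images).** A hop is a pair of events $(E,E')$, and its reverse is $(E',E)$. A function $g$ on $X$ is an image of $f$ of grade $h$ if $g\le P_{E'}^*w$ for some model $w$ of $P_Ef$ of grade $h$. Images along a sequence of hops are obtained by taking images successively.

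An image remains an image if we decrease it, increase $f$, enlarge the events or lower the grade. Also, $\lambda g$ is an image of $\lambda f$ for $0\le\lambda\le1$.

**Lemma 5.4 (Reversal).** *Let $g$ be an image of $f$ of grade $h\ge1$ along $\ell$ hops. Every function $\varphi$ on $X$ has an image $g'$ of grade $h-1$ along the reversed sequence such that*
$$\langle g',f\rangle\ge\langle g,\varphi\rangle-2\ell\delta.$$

*Proof.* By induction, it suffices to treat one hop. Let $w$ be its model, with circuit $\Gamma$. Apply Lemma 5.2 to $\Gamma$ and $P_{E'}\varphi$, with parameter $h-1$. This adds at most $M_h$ gates and gives a model $w'$ of grade $h-1$.

The level sets of each of $w,w'$ are permitted tests for the other. Hence
$$\langle P_Ef,w'\rangle\ge\langle w,w'\rangle-\delta\ge\langle w,P_{E'}\varphi\rangle-2\delta\ge\langle g,\varphi\rangle-2\delta.$$
Take $g'=P_E^*w'$. $\square$

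A *block* is a sequence of $2s$ hops. The next lemma says that a block cannot concentrate mass, whatever its events are. Put $K_0=m^{6/\varepsilon}$ and $K=12K_0^2$. For large $m$ we have $K\le2^{L^2}$.

**Lemma 5.5.** *Let $\mu(S)\ge2^{-k}$, and let $g$ be an image of $1_S$ along a block, of grade at least one. Then every $T\subseteq X$ satisfies*
$$\langle g,1_T\rangle\le K\mu(S)\max\{\mu(T),2^{-k}\}.\tag{5}$$

*Proof.* First consider one hop, with input $f$ and model $w$. Let $(p,q)$ be as in Lemma 5.1, let $j\ge1$ be real, and put $W=\|w\|_{qj}$. We test the model against $w^{qj-1}$, apply Hölder's inequality, and then apply Lemma 5.1:
$$
\begin{aligned}
W^{qj}&\le\mathbb E[fw^{qj-1}1_G]+\delta\\
&\le\mathbb E[f^jw^{(q-1)j}1_G]^{1/j}\,W^{q(j-1)}+\delta\\
&\le\big(m^{2/j}\|f\|_{pj}W^{q-1}+(3\delta)^{1/j}\big)W^{q(j-1)}+\delta.
\end{aligned}
$$
If $W\ge\delta^{1/(qj)}$, dividing by $W^{qj-1}$ gives
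$$W\le m^{2/j}\|f\|_{pj}+4\delta^{1/(qj)}.$$
For smaller $W$ this inequality is trivial. By Jensen's inequality, the image of $f$ has $qj$-norm at most $W$.

Apply this to $s$ successive hops, with $pj=e_i$ and $qj=e_{i+1}$. Use the first pair $(p,q)$ while $e_i<1/\varepsilon$, and the second pair afterwards. In each phase, $j\ge1$ and $j$ grows by a factor of at least $1+\varepsilon$ per hop. So the numbers $1/j$ sum to at most $3/\varepsilon$. Every image $f'$ of $f$ along $s$ hops therefore satisfies
$$\|f'\|_k\le K_0(\|f\|_2+\eta),\qquad\eta=4s\delta^{1/e_s}\le2^{-k}.\tag{6}$$

Let $g_0$ be the intermediate image after the first $s$ hops of the block. Apply Lemma 5.4 to these hops with $\varphi=g_0$. Hölder's inequality and (6) give
$$\|g_0\|_2^2\le K_0(\|g_0\|_2+\eta)\,\mu(S)^{1-1/k}+2s\delta.$$
We have $2s\delta\le\eta^2$ and $\mu(S)^{1-1/k}\le2\mu(S)$. Considering whether or not $\|g_0\|_2\ge\eta$, we obtain $\|g_0\|_2\le4K_0\mu(S)+\eta$.

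Applying (6) to the remaining hops gives $\|g\|_k\le6K_0^2\mu(S)$. A final use of Hölder's inequality gives (5). $\square$

### 5.3 Threads

A *link* is either a block or a relation $Z\subseteq X\times X$. For a relation, the images of $f$, at every grade, are the functions bounded by
$$Zf(x')=\sum_x\mu(x)f(x)1_Z(x,x').$$
Its reverse is its transpose. Reversal is then exact, and (5) holds trivially. The *parts* of a link are its events if it is a block, and $Z$ itself otherwise.

For a given link and grade, we use two notions:

- The pair $(S,T)$ is *$\lambda$-dense* if some image $g$ of $1_S$ has $\langle g,1_T\rangle\ge\lambda\mu(S)\mu(T)$.
- The set $S$ *$\lambda$-feeds* $T$ if $\lambda\mu(S)1_T$ is an image of $1_S$.

In the lemmas below, the sets that occur have mass at least $\beta^2$, densities are at least $2^{-3L^3}$, and grades are positive. We verify these ranges in Section 5.4.

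**Lemma 5.6.** *The following hold for every link.*

*(a) If $S$ $\lambda$-feeds $T$, then it $\lambda$-feeds every $T'\subseteq T$, and $(S,T')$ is $\lambda$-dense.*

*(b) If $(S,T)$ is $\lambda$-dense, then $\lambda\le K$, and $S$ $0.9\lambda$-feeds some $T'\subseteq T$ with $\mu(T')\ge\kappa\mu(T)$.*

*(c) If $(S,T)$ is $\lambda$-dense, then $(T,S)$ is $0.99\lambda$-dense for the reversed link, one grade lower.*

*(d) Suppose $(S,T)$ is $\lambda$-dense and one part of the link is covered by at most $m$ parts of the same kind. After replacing it by a suitable one of these, $(S,T)$ is $\lambda/(2m)$-dense, four grades lower.*

*Proof.* Part (a) is immediate. Part (c) follows from Lemma 5.4, since $4s\delta$ is negligible compared with $\lambda\mu(S)\mu(T)\ge\beta^5$.

For (b), inequality (5) gives $\lambda\le K$. Let $g$ witness density, and put $T'=\{x\in T:g(x)\ge0.9\lambda\mu(S)\}$. Then $\langle g,1_{T'}\rangle\ge0.1\lambda\mu(S)\mu(T)$. Since $0.1\lambda/K\ge\kappa$ and $\kappa\mu(T)>2^{-k}$, inequality (5) gives $\mu(T')\ge\kappa\mu(T)$.

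For a relation, (d) follows by averaging. Suppose next that the part is the second event $E'$ of a hop, with model $w$. Reverse the later hops, starting from $1_T$. This gives an image $\varphi$ with
$$\langle P^*_{E'}w,\varphi\rangle\ge\lambda\mu(S)\mu(T)-4s\delta.$$
One of the covering events $E''$ retains at least a $1/m$ share of the left side. Now reverse the later hops again, starting from $P^*_{E''}w$. This costs another $4s\delta$.

If the part is the first event of a hop, reverse the whole block, apply the preceding argument, and reverse once more. At most four grades are used in total. $\square$

A *thread of density $\tau$* is a sequence $S_0\to S_1\to\dots\to S_\ell$ along consecutive links, in which each set $\tau$-feeds the next.

**Observation 5.7 (Turning).** *Given such a thread and $T\subseteq S_\ell$, there is a thread $T\to S'_{\ell-1}\to\dots\to S'_0$ along the reversed links, with $S'_i\subseteq S_i$ and $\mu(S'_i)\ge\kappa\mu(S_i)$. The density on each link is multiplied by $0.8$, and the grade drops by one.*

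Indeed, apply (a), (c) and (b) to each link, beginning with the last.

An *arc* is a sequence of four links. We will show that one thread along an arc yields threads between all large subsets of two suitable sets.

**Definition 5.8 (Joining).** An arc joins $A$ to $B$ with parameters $(\tau,\sigma,h)$ if $A,B\subseteq X$ have mass at least $\sigma$ and the following holds. For all $A'\subseteq A$ and $B'\subseteq B$ of mass at least $\beta$, there is a thread of density $\tau$ and grade $h$ that starts with $A'$ and ends in a subset of $B'$. All its sets have mass at least $\kappa\min\{\sigma,\mu(A'),\mu(B')\}$.

This property persists when we lower the parameters and shrink $A$ and $B$ to subsets whose masses are at least the new $\sigma$.

**Lemma 5.9.** *Suppose an arc carries a thread $S_0\to\dots\to S_4$ of density $\tau$ and grade $h$, with all masses at least $\sigma$. Then it joins some $A\subseteq S_0$ to some $B\subseteq S_4$ with parameters*
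$$\big(\tau/200,\ \sigma2^{-O(L^6)},\ h-O(L^3)\big).$$

*Proof.* Turn the right half of the thread to obtain $S_4\to S_3'\to S_2'$. Both halves now point to the middle, with density $0.8\tau$.

A *state of stage $i$* consists of sets $V_1\subseteq S_1$, $V_2\subseteq S'_2$, $V_3\subseteq S_3'$ and numbers $\lambda,\lambda'\ge0.8\tau$ such that:

- the three masses are at least $\sigma\kappa^{2i+1}$;
- $V_1$ $\lambda$-feeds $V_2$ and $V_3$ $\lambda'$-feeds $V_2$, at grade $h-1-2i$;
- $\lambda\lambda'\ge1.1^i(0.8\tau)^2$.

The sets $S_1,S_2',S_3'$ form a state of stage zero. Since $\lambda\lambda'\le K^2$, there is a largest stage $i$ that has a state, and $i=O(L^3)$. Fix a state of that stage.

Turn $S_0\to V_1\to V_2$ to obtain $V_2\to V_1'\to A$. Likewise obtain $V_2\to V_3'\to B$. We show that these sets $A$ and $B$ work.

Let $A'\subseteq A$ have mass at least $\beta$. Turning the outer link gives $A'\to W_1$ with density at least $\tau/2$, where $W_1\subseteq V_1'$ and $\mu(W_1)\ge\kappa^2\mu(V_1)$. By Lemma 5.6(a) and (c), the pair $(W_1,V_2)$ is $0.79\lambda$-dense at grade $h-3-2i$. Let $g$ be a witness, and put
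$$H=\{x\in V_2:g(x)\ge0.01\lambda\mu(W_1)\}.$$
Then $\langle g,1_H\rangle\ge0.78\lambda\mu(W_1)\mu(V_2)$. By (5), $\mu(H)\ge\kappa\mu(V_2)$.

Suppose that $\mu(H)\le0.6\mu(V_2)$. Then $(W_1,H)$ is $1.3\lambda$-dense. By Lemma 5.6(b), $W_1$ $1.17\lambda$-feeds a set $H'\subseteq H$ of mass at least $\kappa^2\mu(V_2)$. The sets $W_1,H',V_3$ then form a state of stage $i+1$, a contradiction. Hence $\mu(H)>0.6\mu(V_2)$.

The same argument, applied to $B'\subseteq B$, gives $B'\to W_3\to\tilde H$ with $\tilde H\subseteq V_2$ and $\mu(\tilde H)>0.6\mu(V_2)$. So $W_2=H\cap\tilde H$ has mass at least $0.2\mu(V_2)$.

Turn $B'\to W_3\to W_2$ and append the result to $A'\to W_1\to W_2$. The resulting thread has density at least $0.8\cdot0.01\cdot0.8\tau\ge\tau/200$. It meets Definition 5.8 with mass parameter $\sigma\kappa^{2i+3}$ and grade $h-4-2i$. $\square$

### 5.4 Cutting a cycle

A *cycle* consists of seven blocks followed by one relation. We regard it as two arcs. It is *closed* with parameters $(\tau,\sigma,h)$ if, with these parameters, the first arc joins some set $A$ to some set $B$ and the second joins $B$ to $A$. Enlarging any part preserves this property.

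**Lemma 5.10.** *Suppose a cycle is closed with parameters $(\tau,\sigma,h)$, and one of its parts is covered by at most $m$ parts of the same kind. After replacing it by a suitable one of these, the cycle is closed with parameters*
$$\big(\tau/(600m),\ \sigma2^{-O(L^6)},\ h-O(L^3)\big).$$

*Proof.* Suppose the part belongs to link $j$ of the arc that joins $A$ to $B$. The other case is symmetric. Take a thread $A=S_0\to\dots\to S_4\subseteq B$.

Turn the portion after link $j$, so that it ends in $S_j'\subseteq S_j$. If $j=4$, put $S'_j=S_j$. The pair $(S_{j-1},S_j')$ is $\tau$-dense. By Lemma 5.6(d) and (b), after a suitable replacement $S_{j-1}$ feeds some $S_j''\subseteq S_j'$. Turn the later portion back, starting from $S_j''$.

This gives a thread of density $\tau/(3m)$, with masses at least $\kappa^3\sigma$, and uses $O(1)$ grades. By Lemma 5.9, the modified arc joins a subset of $A$ to a subset of $B$. The other arc still joins these subsets in the opposite order. $\square$

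*Proof of Theorem 4.2.* Fix a traversal of cost at most $3$ for each near pair. For intervals $I,J$, let $E(I,J)$ be the event that $x\in G$ and this traversal contains both $(\min I,\min J)$ and $(\max I,\max J)$. Also put
$$Z(I,I')=\{(x,x'):F(x[I],x'[I'])>D\}.$$

Let $t=14s$, so that $D=6t$. Intervals $I_0,J_1,I_1,\dots,J_t,I_t$ define a cycle. Its $i$-th hop is $(E(I_{i-1},J_i),E(I_i,J_i))$, and its relation is $Z(I_t,I_0)$.

**The initial cycle.** Let all intervals be $[1,m]$. Every event then says only that $x\in G$. Using Lemma 5.2 at grade $R$, we can take images so that a hop lowers the mean by at most $3/m$. Thus a set of mass $1-\xi$ $\frac12$-feeds, along a block, a set of mass at least $1-2(\xi+6s/m)$.

Starting from $X$, we obtain a thread $S_7\to\dots\to S_0$ along the seven reversed blocks. Its density and all its masses are at least $1/2$.

Turn the portion $S_4\to\dots\to S_0$ and apply Lemma 5.9. The first arc now joins some $A$ to some $B\subseteq S_4$. Turn the other portion, starting from $B$, to obtain $B\to S_5'\to S_6'\to S_7'$.

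Since $\mu(S_7')\ge\beta$, inequality (4) shows that $S_7'$ $\frac12$-feeds $A$ through the relation. Applying Lemma 5.9 to the second arc closes the cycle, with parameters $(1/500,\,2^{-O(L^6)},\,R-O(L^3))$.

**Halving.** Cut $I_0$ at its midpoint. A traversal in $E(I_0,J_1)$ pairs this index with some index of $J_1$. Hence $E(I_0,J_1)$ is covered by the at most $m$ events
$$E(I_0^-,J_1^-)\cap E(I_0^+,J_1^+),$$
one for each cut of $J_1$. Lemma 5.10 selects a cut of $J_1$ that keeps the cycle closed. In the same way, select cuts of $I_1,J_2,\dots,I_t$ in turn.

By (1), the relation is covered by $Z(I_t^-,I_0^-)$ and $Z(I_t^+,I_0^+)$. Lemma 5.10 selects one of the two signs. Enlarge every event to its factor with that sign. We have obtained a closed cycle of the original form, in which $I_0$ is halved and no interval has grown.

After $L$ halvings, $|I_0|\le2$. Perform $L$ more, now starting at $I_t$ and choosing the cuts in reverse order. Then also $|I_t|\le2$.

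Two trajectories with at most two vertices are farther apart than $D$ only if their first vertices or their last vertices are. Use Lemma 5.10 once more to choose between these alternatives. Replace every interval by its first index or its last index, accordingly. This enlarges the events, so the cycle remains closed.

We have used Lemma 5.10 at most $2L(2t+1)+1\le L^2$ times. Throughout, therefore,
$$\tau\ge2^{-2L^3},\qquad\sigma\ge2^{-O(L^8)}\ge\sqrt\beta,\qquad h\ge R-O(L^5)\ge R/2.$$
This justifies the ranges assumed in Section 5.3.

**The contradiction.** All intervals are now single indices. Let $A,B$ witness closure. Choose a location $a\in\Sigma$ such that $A'=\{x\in A:x[I_0]=a\}$ has mass at least $\sigma/|\Sigma|$.

The first arc has a thread from $A'$ to a subset of $B$ of mass at least $\kappa\sigma/|\Sigma|\ge\beta$. The second arc continues this thread to a subset of $A'$. All masses in the combined thread are at least $\beta^2$, and its density is at least $\beta$. Scaling and composing its images gives functions $g_0=1_{A'},g_1,\dots,g_t$, each an image of the preceding one along the corresponding hop, such that
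$$\langle Zg_t,1_{A'}\rangle\ge(\beta^3)^8\beta^2=\beta^{26}.\tag{7}$$

On the other hand, put
$$O_i=\{x:\|x[I_i]-a\|>6i\},\qquad O_i'=\{y:\|y[J_i]-a\|>6i-3\}.$$
Membership in $O_i'$ depends on a single vertex, so it has a circuit of size $m^{O(1)}\le M_0$. Each event forces its two designated vertices to be within distance $3$. If $w_i$ is the model used in hop $i$, the triangle inequality and the model property give
$$\langle g_i,1_{O_i}\rangle\le\langle w_i,1_{O_i'}\rangle\le\langle g_{i-1},1_{O_{i-1}}\rangle+\delta.$$
Since $g_0$ vanishes on $O_0$, we get $\langle g_t,1_{O_t}\rangle\le t\delta$.

Finally, $(x,x')\in Z$ and $x'\in A'$ imply $x\in O_t$. So the left side of (7) is at most $t\delta<\beta^{26}$, a contradiction. $\square$

## 6 A LOWER BOUND FOR FEW PROBES

The structure of Theorem 4.4 consults about $n^\varepsilon$ trees. The hashing scheme of [3] consults only logarithmically many tables. We now show that so few lookups cannot give our approximation factors.

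In the cell-probe model, computation is free and only memory accesses are counted. The symbols of this section are independent of Table 1.

**Theorem 6.1.** *There is a constant $C$ such that the following holds for all sufficiently large $n$. Let $c\ge2$ be an integer, let $k\ge\max(16,c)$ be a power of two, and let*
$$m\ge(c\log k)^{Cc\log k}\log n.$$
*Consider a randomized near neighbor structure for the discrete Fréchet distance on $n$ trajectories with $m$ vertices on a line, with approximation factor less than $c$. If it uses $S$ cells of $w$ bits and $t$ probes, with $tw\le n^{3/4}$, then*
$$t\lceil\log S\rceil>\frac{k\log n}{100c}.$$

### 6.1 Ordered and unordered combinations

Call a trajectory *$H$-bounded* if it starts and ends at $0$ and all its vertices are integers in $[0,H]$.

The *product* of a list of $H$-bounded trajectories is their concatenation, with a separating vertex at $H+c$ between consecutive members. Consider two lists of the same length, and let $d$ be the largest distance between corresponding members. Their products have distance between $\min(d,c)$ and $d$, because a traversal of cost below $c$ must match the separators in order.

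To form an unordered pair, put $W=H+2c+2$. For $i=-W,\dots,W$, write a separator of height $W-|i|$, followed by $P_{i\bmod2}$ truncated at that height. Call the resulting $W$-bounded trajectory $[P_0,P_1]$.

**Lemma 6.2.** *Let $P_0,P_1,P'_0,P'_1$ be $H$-bounded, and let $d=\min_{a\in\{0,1\}}\max\{F(P_0,P'_a),F(P_1,P'_{1-a})\}$. Then*
$$\min(d,c)\le F([P_0,P_1],[P'_0,P'_1])\le\max(d,1).$$

*Proof.* For the upper bound, match piece $i$ of the first trajectory with piece $i+a$ of the second. Their truncation heights differ by at most one. Any unmatched end piece consists of zeros, and can be matched to an endpoint.

For the lower bound, take a traversal of cost below $c$. The separators of pieces $0,1,2$ of the first trajectory have height at least $H+2c$. They are therefore matched to separators of height greater than $H+c$. The traversal enters and leaves each such pair diagonally.

Any separator lying between two of these matched separators also has height greater than $H+c$. It could not be matched to a vertex of $P_0$ or $P_1$. So the three matched separators are consecutive. Hence $P_0$ and $P_1$ are matched to untruncated copies of $P'_0$ and $P'_1$, in one of the two orders. $\square$

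### 6.2 The hard trajectories

A *pattern* of depth zero is empty. A pattern of depth $j\ge1$ is a list of $k$ *records*. Each record consists of one bit and $k$ patterns of depth $j-1$, called its children.

For a pattern $x$ of depth $j\le c$ and a string $\omega\in\{0,1\}^{c-j}$, we define a trajectory $T(x,\omega)$. At depth zero, it is the product of the trajectories $(0,\|\omega-\omega'\|_1,0)$ over all $\omega'\in\{0,1\}^c$.

For greater depths, we first define $U_\omega(b,\mathbf x)$ for a bit $b$ and a list $\mathbf x$ of children. If the list has a single member $x$, put $U_\omega(b,\mathbf x)=T(x,\omega b)$. Otherwise split it into equal halves $\mathbf x^-,\mathbf x^+$, and put
$$U_\omega(b,\mathbf x)=\big[\,U_\omega(0,\mathbf x^-)\times U_\omega(b,\mathbf x^+),\ \ U_\omega(1,\mathbf x^-)\times U_\omega(1\oplus b,\mathbf x^+)\,\big].$$
The trajectory $T(x,\omega)$ is the product of $U_\omega(b,\mathbf x)$ over the records $(b,\mathbf x)$ of $x$. At each stage, we use the same height bound for all inputs.

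There are $O(c\log k)$ nested operations, so all heights are $O(c^2\log k)$. Each level of $U$ multiplies the length by $O(c^2\log k)$, and each product of records multiplies it by at most $2k$. The length at depth $c$ is therefore $(c\log k)^{O(c\log k)}$.

Patterns of depth zero are both *neighbors* and *opposed*. At greater depths:

- Two patterns are neighbors if, in every pair of corresponding records, one pair of corresponding children is identical and all the other pairs are neighbors.
- Two patterns are opposed if some pair of corresponding records has different bits and has all its corresponding children opposed.

**Lemma 6.3.** *If $x,x'$ are neighbors, then $F(T(x,\omega),T(x',\omega))\le1$. If they are opposed, then $F(T(x,\omega),T(x',\bar\omega))\ge c$, where $\bar\omega$ is the complement of $\omega$.*

*Proof.* Both claims are proved by induction on the depth. They are immediate at depth zero. Note also that changing one bit of $\omega$ moves every vertex of $T(x,\omega)$ by at most one.

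For neighbors, fix a pair of corresponding records and a position where their children are identical. Consider the sublists that occur in the recursion for $U$. We claim that
$$F(U_\omega(b,\mathbf x),U_\omega(b',\mathbf x'))\le1$$
whenever $b=b'$ or the sublist contains that position.

For a single child, this follows from the induction on depth and the remark above. For a longer list, Lemma 6.2 lets us pair the two alternatives in either order. If $b=b'$, we make the bits agree in both halves. Otherwise, we make them differ only in the half containing the identical children. The claim follows by induction on the length of the list.

For opposed patterns, take the records that witness opposition. When $b\ne b'$, either pairing of the alternatives leaves different bits in one of the halves. For a single child, different bits extend $\omega$ and $\bar\omega$ to complementary strings, and the distance is at least $c$ by the induction on depth. Lemma 6.2 and the bound for products carry this lower bound up to the whole pattern. $\square$

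Let $p_j$ be the probability that two independent uniform patterns of depth $j$ are not opposed. Then $p_0=0$, and by induction
$$p_j\le(1/2+kp_{j-1})^k\le(3/4)^k\le1/(4k).$$

An *item* is a list of $\lceil\log n\rceil$ patterns of depth $c$. It is represented by the product of their trajectories, which has at most $m$ vertices for a suitable $C$. Two independent uniform items have distance at least $c$, except with probability at most $n^{-6}$.

To *perturb* an item, choose one child uniformly at random in every record. Keep each bit that lies inside a chosen child, and resample all other bits. By Lemma 6.3, the result is within distance one of the original. Each bit is kept with probability at most $c/k$, and the transition probabilities are symmetric.

### 6.3 The communication bound

*Proof of Theorem 6.1.* Let the data $x_1,\dots,x_n$ be independent uniform items. In the *null* distribution, the query is another independent uniform item. In the *planted* distribution, it is a perturbation of a uniformly chosen $x_i$.

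We can fix the random bits of the structure so that the probability of "none" is larger by at least $1/2$ under the null distribution than under the planted one. As in [18], the probes form a protocol in which the query side sends $a=t\lceil\log S\rceil$ bits and the data side sends $b=tw$ bits. Suppose that $a\le k\log n/(100c)$.

Each transcript corresponds to a rectangle $B\times\mathcal D$ of queries and datasets. Call it *large* if the uniform measures of $B$ and $\mathcal D$ are at least $2^{-a-7}$ and $2^{-b-7}$, respectively. A fixed dataset permits at most $2^a$ transcripts, and a fixed query permits at most $2^b$. So the other rectangles have total null probability at most $1/64$.

Fix a large rectangle. Let $g$ be the density, relative to the uniform distribution, of a perturbed uniform element of $B$. By symmetry of the perturbation, the ratio of the rectangle's planted probability to its null probability is the average over $\mathcal D$ of
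$$\frac1n\sum_{i=1}^ng(x_i).\tag{8}$$

We use Shearer's inequality [6] in the following form. Let $V$ be a random bit string, and let $J$ be an independent random set containing each position with probability at most $\eta$. Then the relative entropy of $V_J$ from uniform, averaged over $J$, is at most $\eta$ times that of $V$.

Together with convexity, this bounds the relative entropy $d$ of $g$ by
$$d\le(c/k)(a+7)\le\tfrac1{100}\log n+7.$$
Under the distribution with density $g$, the mean of $(\log g)_+$ is at most $d+1$. Put $\Lambda=2^{10(d+1)}=O(n^{0.1})$. By Markov's inequality, $\min(g,\Lambda)$ has uniform mean at least $0.9$.

By Hoeffding's inequality, (8) is at least $0.8$ except on a set of datasets of measure $\exp(-\Omega(n^{0.8}))$. Since $b\le n^{3/4}$, this is less than one percent of the measure of $\mathcal D$.

Thus every large rectangle has planted probability at least $0.79$ times its null probability. The probabilities of "none" differ by at most $0.21+1/64<1/2$, a contradiction. $\square$

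**Corollary 6.4.** *Fix $0<\alpha<1$ and let $m=\lceil2^{(\log n)^\alpha}\rceil$. Consider structures that make $\log^{O(1)}n$ probes of at most $\sqrt n$ bits. If the space is polynomial or quasi-polynomial in $n$, the approximation factor is $\Omega(\log m/(\log\log m)^2)$. If the factor is constant, the space is $\exp(m^{\Omega(1/\log\log m)})$.*

*Proof.* For the first claim, take $k$ to be a sufficiently large power of $\log m$, rounded to a power of two. Take $c$ to be a sufficiently small multiple of $\log m/(\log\log m)^2$. For the second claim, keep $c$ constant and take $\log k$ to be a sufficiently small multiple of $\log m/\log\log m$. In both cases Theorem 6.1 applies. $\square$

## 7 CONCLUSION

Planar discrete Fréchet search admits the approximation factors of Indyk's $\ell_\infty$ structure, provided that we allow query time $n^\varepsilon$, an overhead quasi-polynomial in $m$, and unrestricted preprocessing. In the regime of Corollary 6.4, polylogarithmically many probes force an exponentially larger factor.

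It remains open whether the filter families can be constructed efficiently, and whether the overhead can be made polynomial in $m$. Our upper bound also does not cover the continuous Fréchet distance, where a cut can fall anywhere along an edge.

## REFERENCES

[1] A. Andoni, D. Croitoru, and M. Pătraşcu. Hardness of nearest neighbor under L-infinity. In *FOCS*, 2008.

[2] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. In *STOC*, 2018.

[3] M. Astefanoaei, P. Cesaretti, P. Katsikouli, M. Goswami, and R. Sarkar. Multi-resolution sketches and locality sensitive hashing for fast trajectory processing. In *SIGSPATIAL*, 2018.

[4] A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. In *SODA*, 2016.

[5] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

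[6] F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43, 1986.

[7] D. Conlon, J. Fox, and Y. Zhao. Extremal results in sparse pseudorandom graphs. *Advances in Mathematics*, 256, 2014.

[8] A. Driemel and I. Psarros. ANN for time series under the Fréchet distance. arXiv:2008.09406.

[9] A. Driemel and F. Silvestri. Locality-sensitive hashing of curves. In *SoCG*, 2017.

[10] I. Emiris and I. Psarros. Products of Euclidean metrics and applications to proximity questions among curves. In *SoCG*, 2018.

[11] M. Farach-Colton and P. Indyk. Approximate nearest neighbor algorithms for Hausdorff metrics via embeddings. In *FOCS*, 1999.

[12] A. Filtser, O. Filtser, and M. Katz. Approximate nearest neighbor for curves: simple, efficient, and deterministic. arXiv:1902.07562.

[13] U. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

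[14] H. Huang, Z. Wang, and S. Zhang. Constant approximation of Fréchet distance in near-linear time. arXiv:2611.00240, 2026.

[15] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 63(4), 2001.

[16] P. Indyk. Approximate nearest neighbor algorithms for Fréchet distance via product metrics. In *SoCG*, 2002.

[17] Z. Kelley, S. Lovett, and R. Meka. Explicit separations between randomized and deterministic number-on-forehead communication. In *STOC*, 2024.

[18] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

[19] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

[20] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.
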